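\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}

\title{A Short Exchange Proof of the Index Theorem\\ for Halting Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

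\begin{abstract}
We give a short proof of the index theorem of Cowan, Katehakis and Ross \cite{CKR} for halting
bandits, under their original assumptions. It rests on one pathwise identity, and uses no optimal
stopping theory, no martingales and no prevailing charges.
\end{abstract}

\section{Introduction}

In a \emph{halting bandit} model, a controller advances several independent projects, one step of
one project at a time, until one of them halts. She is then paid a sum with one term for each
project, determined by how far that project has come. Cowan, Katehakis and Ross
\cite[Theorem~4 and Corollary~1]{CKR} proved that she does best by always advancing a project of
largest index. Their theorem needs no Markov structure, and it contains the theorem of Gittins
\cite{Gittins}.

In this paper we prove their theorem directly from the definition of the index. The payout depends
on how many times each bandit is activated and not on the order, so we work only with the vector of
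final activation counts. Suppose that a bandit of largest index has count $T$, and that we insist
on first running it up to a stopping time $\theta$ that nearly achieves its index. Its count becomes
$T\vee\theta$, and for any sequence $Z$,
\[
Z_{T\vee\theta}-Z_T=Z_\theta-Z_{T\wedge\theta}.
\]
The definition of the index controls both terms on the right, as well as what is forfeited on the
other bandits if this run ends the game. So the change costs almost nothing, and we may repeat it
in every round.

Among earlier proofs, the closest is the interchange argument of Varaiya, Walrand and Buyukkoc
\cite{VWB} for discounted non-Markov bandits, which descends from Gittins and Jones \cite{GJ}. The
plan of moving a block of the best bandit to the front, and iterating, is theirs. They need an
optimal block, a construction of the reordered policy, and inequalities for monotone random weights
to control the shifted discount factors. None of these three is needed here.

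Probably the simplest known route is the prevailing charge argument of Weber \cite{Weber}, adapted
to terminating Markov chains by Dumitriu, Tetali and Winkler \cite{DTW}. It has three parts. One
solves a stopping problem to show that the index is attained. One chains the optimal blocks to
replace each bandit by a bandit with non-increasing rewards, obtaining an upper bound that is tight
for the index policy. Finally, one solves the non-increasing problem. The proof in \cite{CKR} has
this form. For general filtrations the first part rests on Snell's theory of optimal stopping, as do
the proofs of El Karoui and Karatzas \cite{EK} and Wang \cite{Wang}. Our proof omits all three
parts, and attainment of the index becomes a consequence of the theorem. The elementary proofs of
Tsitsiklis \cite{Tsitsiklis} and of Denardo, Feinberg and Rothblum \cite{DFR} also avoid optimal
stopping, but they eliminate states one at a time and so require finite state spaces. For a recent
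survey, with a dynamic programming proof, see Scully and Terenin \cite{ST}.

Two further devices are borrowed. Charging a fee for halting is a form of the retirement reward of
Whittle \cite{Whittle} and the fair charge of \cite{Weber,DTW}. Viewing an activation count as a
stopping time, once all other bandits are revealed, belongs to the multiparameter formulation of
Mandelbaum \cite{Mandelbaum}; see \cite[Proposition~4.1]{Wang}. What appears to be new is carrying
out the whole interchange on such counts, where it reduces to Eq.~\eqref{eq:key} below.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} contains the complete proof of
optimality. Section~\ref{sec:other} recalls the other payout schemes that the theorem covers, and
Section~\ref{sec:aux} deduces that the index is attained.

\section{Problem Formulation}\label{sec:model}

\subsection{Probability Framework}

The model and the assumptions are those of \cite{CKR}. For $1\le i\le N$, bandit $i$ consists of a
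probability space $(\Omega^i,\F^i,\P^i)$ with a filtration $\mathbb F^i=\{\F^i(t)\}_{t\ge0}$, an
adapted real \emph{reward process} $\{X^i_t\}_{t\ge0}$, and an $\mathbb F^i$-stopping time
$\sigma^i\ge1$, its \emph{halting time}. We regard all of these as defined on the product space,
with product measure $\P$. Random variables that agree almost surely are identified, and
$\E[Y;A]$ means $\E[Y\one_A]$.

\medskip
\noindent\textbf{Assumption 1:} The variable $M=\sum_i\sup_t|X^i_t|$ is integrable.

\smallskip
\noindent\textbf{Assumption 2:} For every $i$, (a) $\sigma^i<\infty$ almost surely, and
(b) $\P^i(\sigma^i=t+1\mid\F^i(t))>0$ on $\{t<\sigma^i\}$, for every $t$.
\medskip

A \emph{policy} $\pi$ activates one bandit $\pi(s)$ in each round $s=0,1,\dots$. Let $T^i_\pi(s)$
count the activations of bandit $i$ before round $s$, and put $\bT_\pi(s)=(T^i_\pi(s))_{i\le N}$.
The game ends at
\[
\sigma_\pi=\min\{s: T^i_\pi(s)=\sigma^i\text{ for some }i\}\le\sigma^1+\dots+\sigma^N<\infty .
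\]
When the counts are $\bn=(n^1,\dots,n^N)$, the controller knows $\G(\bn)=\bigotimes_i\F^i(n^i)$.
The class $\mathcal P$ of \emph{non-anticipatory} policies consists of those for which
\begin{equation}\label{eq:policy}
\{s<\sigma_\pi,\ \bT_\pi(s)=\bn,\ \pi(s)=i\}\in\G(\bn)\qquad\text{for all }s,\ \bn,\ i .
\end{equation}
With $\G_0=\G(0,\dots,0)$, the \emph{collective payout} value of $\pi$ is
\[
V^{CP}_\pi=\E\bigl[R(\bT_\pi(\sigma_\pi))\bigm|\G_0\bigr],
\qquad\text{where}\quad R(\bn)=\sum_{i=1}^N X^i_{n^i}.
\]
Note that $|R|\le M$.

\subsection{Policies Versus Allocations}

Let $\cH^i(t)=\F^i(t)\otimes\bigotimes_{j\ne i}\F^j$. The filtration
$\mathbb H^i=\{\cH^i(t)\}_{t\ge0}$ reveals bandit $i$ step by step and all the others at the outset.
It does not depend on any policy, and $\G(\bn)\subset\cH^i(n^i)$.

\begin{definition}[Allocations]
An \emph{allocation} is a random vector $\bT=(T^1,\dots,T^N)$ such that each $T^i$ is an
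$\mathbb H^i$-stopping time with $0\le T^i\le\sigma^i$, and $T^i=\sigma^i$ for exactly one
(random) $i$.
\end{definition}

For $\pi\in\mathcal P$, the final counts $\bT_\pi(\sigma_\pi)$ form an allocation. Indeed, exactly
one bandit halts, and $\{T^i_\pi(\sigma_\pi)>t\}$ lies in $\cH^i(t)$, being the union of the events
in Eq.~\eqref{eq:policy} over all $s$ and all $\bn$ with $n^i=t$. We shall never need to know
whether a given allocation comes from a policy.

\section{Maximizing Collective Payouts}\label{sec:main}

\subsection{Indices and Charges}

Let $\hat{\mathbb F}^i(t)$ be the set of $\mathbb F^i$-stopping times $\tau>t$. The following index
is that of \cite{CKR}; for finite Markov chains see Sonin \cite{Sonin}.

\begin{definition}[The Index and Its Block]\label{def:index}
On $\{t<\sigma^i\}$, for $\tau\in\hat{\mathbb F}^i(t)$, let
\[
\rho^i(t,\tau)=
\frac{\E^i[X^i_{\sigma^i\wedge\tau}-X^i_t\mid\F^i(t)]}{\P^i(t<\sigma^i\le\tau\mid\F^i(t))},
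\qquad
\rho^i(t)=\esssup_{\tau\in\hat{\mathbb F}^i(t)}\rho^i(t,\tau).
\]
We call $\rho^i(t)$ the \emph{index} at $t$. The \emph{index block} at $t$ is $[t,\tau^i(t))$, where
\[
\tau^i(t)=\min\{u>t:\ u=\sigma^i\ \text{ or }\ \rho^i(u)\le\rho^i(t)\}.
\]
\end{definition}

The index is finite, because every numerator is at most $2\E^i[\sup_u|X^i_u|\mid\F^i(t)]$ in
absolute value and every denominator is at least $\P^i(\sigma^i=t+1\mid\F^i(t))>0$. We recall that
the essential supremum of any family of random variables is the supremum of a countable subfamily
\cite[Proposition~VI-1-1]{Neveu}.

Given a real number $\lambda$, we charge each bandit $\lambda$ for halting, and write
\[
Z^i_t=X^i_{\sigma^i\wedge t}-\lambda\one_{\{\sigma^i\le t\}} .
\]
Under any allocation $\bT$ the charge is paid exactly once, so
\begin{equation}\label{eq:once}
R(\bT)=\lambda+\sum_{i=1}^N Z^i_{T^i}.
\end{equation}
Also, on $\{t<\sigma^i\}$ and for $\tau\in\hat{\mathbb F}^i(t)$, the definition of $\rho^i(t,\tau)$
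reads
\begin{equation}\label{eq:gain}
\E^i[Z^i_\tau-Z^i_t\mid\F^i(t)]
=\bigl(\rho^i(t,\tau)-\lambda\bigr)\,\P^i(\sigma^i\le\tau\mid\F^i(t)).
\end{equation}

\begin{lemma}[No Gain Below the Charge]\label{lem:nogain}
Let $L$ be an $\mathbb H^j$-stopping time, and let $A\in\cH^j(t)$ be an event on which $t\le L$,
$t<\sigma^j$ and $\rho^j(t)\le\lambda$. Then $\E[Z^j_L-Z^j_t;A]\le0$.
\end{lemma}

\begin{proof}
The expectation equals $\E[Z^j_\tau-Z^j_t;B]$, where $B=A\cap\{L>t\}$ and $\tau=L\vee(t+1)$. Fix
all coordinates other than $\omega^j$. Then $B$ becomes an event of $\F^j(t)$ and $\tau$ a member of
$\hat{\mathbb F}^j(t)$, so the integral over $\omega^j$ is at most $0$ by Eq.~\eqref{eq:gain}. Now
apply Fubini's theorem.
\end{proof}

\subsection{The Exchange}

An \emph{index policy} is a policy in $\mathcal P$ that, in each round before the game ends,
activates a bandit whose current index is largest. Ties may be broken in any non-anticipatory way,
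for instance by smallest label. Fix an index policy $\pi^*$, and write $\sigma^*=\sigma_{\pi^*}$ and
$\bT^*=\bT_{\pi^*}(\sigma^*)$. Let $\cA_s$ be the set of allocations $\bT$ that are consistent with
the first $s$ rounds of $\pi^*$, in the sense that
\[
\bT\ge\bT_{\pi^*}(s)\ \text{ coordinatewise on }\{s<\sigma^*\},
\qquad
\bT=\bT^*\ \text{ on }\{s\ge\sigma^*\}.
\]
Every allocation belongs to $\cA_0$.

\begin{proposition}[One More Round of the Index Policy]\label{prop:exchange}
For every $\bT\in\cA_s$ and $\epsilon>0$ there is $\bU\in\cA_{s+1}$ with
$\E R(\bU)\ge\E R(\bT)-\epsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: Choosing a charge and a block.}
Split $\{s<\sigma^*\}$ into countably many events $A$, on each of which $\bT_{\pi^*}(s)=\bn$ and
$\pi^*(s)=i$ are constant and
\begin{equation}\label{eq:choice}
\max_j\rho^j(n^j)=\rho^i(n^i)\le\lambda\le\rho^i(n^i,\tau)+\epsilon
\end{equation}
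for one rational $\lambda$ and one $\tau\in\hat{\mathbb F}^i(n^i)$. This is possible, with
$A\in\G(\bn)$, by Eq.~\eqref{eq:policy} and because $\rho^i(n^i)$ is finite and is the supremum of
countably many $\rho^i(n^i,\tau)$. The data $\bn,i,\lambda,\tau$ depend on $A$. Put
$\theta=\sigma^i\wedge\tau$.

\smallskip
\emph{Step 2: The new allocation.}
We run bandit $i$ up to $\theta$ and then, unless it has halted, complete $\bT$. This gives $\bU$,
and a second vector $\bL$ keeps the values that $\bU$ discards. Precisely, on $A$ let
\[
(U^i,L^i)=(T^i\vee\theta,\ T^i\wedge\theta),
\qquad
(U^j,L^j)=
\begin{cases}
(n^j,\,T^j)&\text{if }\theta=\sigma^i,\\
(T^j,\,n^j)&\text{if }\theta<\sigma^i,
\end{cases}
\quad\text{for }j\ne i,
\]
and on $\{s\ge\sigma^*\}$ let $\bU=\bL=\bT$.

For every $j$, both $U^j$ and $L^j$ are $\mathbb H^j$-stopping times. To see this, fix $t$. The
events $A$ with $n^j>t$ meet none of $\{T^j\le t\}$, $\{U^j\le t\}$, $\{L^j\le t\}$. The other events
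$A$ lie in $\cH^j(t)$, and so do their intersections with these three sets, since $\theta$ is an
$\mathbb F^i$-stopping time and $\{\theta=\sigma^i\}\in\cH^j(0)$ for $j\ne i$. Thus
$\{U^j\le t\}$ and $\{L^j\le t\}$ differ from $\{T^j\le t\}$ by events of $\cH^j(t)$.

On $A$, exactly one bandit halts under $\bU$: bandit $i$ if $\theta=\sigma^i$, and otherwise the one
that halts under $\bT$. Moreover $\bU\ge\bn+\be_i=\bT_{\pi^*}(s+1)$, where $\be_i$ is the $i$th unit
vector. Equality holds if $\sigma^*=s+1$, for then $\theta=\sigma^i=n^i+1$. Hence
$\bU\in\cA_{s+1}$.

\smallskip
\emph{Step 3: Comparing payouts.}
On $A$, the pair $(U^i,L^i)$ is a permutation of $(T^i,\theta)$, and $(U^j,L^j)$ is a permutation of
$(T^j,n^j)$ for $j\ne i$. So Eq.~\eqref{eq:once} gives
\begin{equation}\label{eq:key}
R(\bU)-R(\bT)=\bigl(Z^i_\theta-Z^i_{n^i}\bigr)-\sum_{j=1}^N\bigl(Z^j_{L^j}-Z^j_{n^j}\bigr).
\end{equation}
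Integrate over $A$. As $Z^i_\theta=Z^i_\tau$, the first bracket contributes at least
$-\epsilon\P(A)$, by Eqs.~\eqref{eq:gain} and \eqref{eq:choice} and the independence of the bandits.
Each bracket in the sum has integral at most $0$, by Lemma~\ref{lem:nogain}. Therefore
$\E[R(\bU)-R(\bT);A]\ge-\epsilon\P(A)$. Since $|R|\le M$, we may sum over $A$.
\end{proof}

\subsection{The Optimal Policy}

\begin{theorem}[Optimality of Index Policies]\label{thm:main}
Under Assumptions 1 and 2, for every index policy $\pi^*$ and every $\pi\in\mathcal P$,
\[
V^{CP}_\pi\le V^{CP}_{\pi^*}\qquad(\P\text{-a.e.}).
\]
\end{theorem}

This is the round-by-round form of the result, \cite[Corollary~1]{CKR}. The block form,
\cite[Theorem~4]{CKR}, is a special case.

\begin{corollary}\label{cor:blocks}
It is optimal to choose a bandit of largest current index, activate it throughout its index block,
and repeat.
\end{corollary}

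\begin{proof}
During a block, the index of the active bandit is at least its value at the start of the block, and
the other indices do not move. So this is an index policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v_s=\sup_{\bT\in\cA_s}\E R(\bT)$. By Proposition~\ref{prop:exchange}, $v_s\le v_{s+1}$. Members
of $\cA_s$ equal $\bT^*$ on $\{s\ge\sigma^*\}$, so
\[
v_0\le v_s\le\E R(\bT^*)+2\,\E[M;\sigma^*>s].
\]
The last term tends to $0$ by dominated convergence. Thus $\E R(\bT)\le\E R(\bT^*)$ for every
allocation $\bT$. Given $B\in\G_0$, apply this to the allocation that equals $\bT_\pi(\sigma_\pi)$
on $B$ and $\bT^*$ elsewhere. We obtain $\E[V^{CP}_\pi;B]\le\E[V^{CP}_{\pi^*};B]$ for all
$B\in\G_0$, which is the claim.
\end{proof}

\begin{remark}
The blocks of Definition~\ref{def:index} are exactly those of \cite{CKR}. By the convention that
follows their Definition~3, their block from $t$ ends at the first $u>t$ with
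\[
\esssup_{\tau\in\hat{\mathbb F}^i(u)}\E^i[Z^i_\tau\mid\F^i(u)]\le Z^i_u,
\]
where the charge is $\lambda=\rho^i(t)$. Eq.~\eqref{eq:gain} remains valid at times $u\ge t$ for
this $\F^i(t)$-measurable charge. It shows that the first such $u$ is $\tau^i(t)$.
\end{remark}

These blocks do achieve the index, as shown in \cite[Proposition~3]{CKR} by optimal stopping theory.
We have not used this fact, and in Section~\ref{sec:aux} we derive it from Theorem~\ref{thm:main}.

\begin{proposition}[The Index Is Attained]\label{prop:attain}
On $\{t<\sigma^i\}$ we have $\rho^i(t,\tau^i(t))=\rho^i(t)$ almost surely.
\end{proposition}

\section{Other Payout Schemes}\label{sec:other}

The reductions in \cite[Section~5]{CKR} use only the statement of the theorem, so they now rest on
the proof above. Each one substitutes a new process for $X^i_t$, and applies whenever that process
satisfies Assumption~1. The process $\one_{\{t=\sigma^i\}}X^i_t$ pays for the halting bandit alone.
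The process $-\one_{\{t\ne\sigma^i\}}X^i_t$ levies a cost on the others, and a sum of one process of
each kind does both. The process $\sum_{u<\sigma^i\wedge t}X^i_u$ pays at every activation. In this
last case, if each activation independently ends the game with probability $1-\beta$, the value is
the expected $\beta$-discounted reward, and one recovers the theorem of Gittins \cite{Gittins}.

\section{Proof of the Auxiliary Proposition}\label{sec:aux}

We calibrate the bandit against a trivial one, in the manner of \cite{GJ}, and break a tie in two
ways.

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
It suffices to work conditionally on an event $\{t<\sigma^i,\ |\rho^i(t)|\le k\}\in\F^i(t)$ of
positive probability. Form $Z^i$ with the bounded charge $\lambda=\rho^i(t)$, and consider a game
with two bandits. The first has filtration $\{\F^i(t+u)\}_{u\ge0}$, rewards $Z^i_{t+u}-Z^i_t$ and
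halting time $\sigma^i-t$. By Eq.~\eqref{eq:gain}, its index at $u$ is $\rho^i(t+u)-\rho^i(t)$. The
second has rewards $0$ and halting time $1$, so its index is $0$. Assumptions 1 and 2 hold.

Both indices are initially $0$. One index policy activates the second bandit at once, and has value
$0$. Another activates the first bandit $\tau^i(t)-t$ times and then, if the game has not ended, the
second. Its value is $\E^i[Z^i_{\tau^i(t)}-Z^i_t\mid\F^i(t)]$. By Theorem~\ref{thm:main} the two
values are equal. Eq.~\eqref{eq:gain} and Assumption~2(b) now give
$\rho^i(t,\tau^i(t))=\rho^i(t)$.
\end{proof}

\end{document}
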